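\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myremark}[theorem]{Remark}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{UAV Circumnavigation with Bounded Range Noise and a Bounded Turn Rate: The Exact Worst-case Accuracy in Still Air}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant-speed unmanned aerial vehicle (UAV) can orbit an unknown target at a desired radius $r_d$ using exact range measurements alone. This paper determines how accurately it can do so when the measurements carry an arbitrary error of size at most $\varepsilon\le r_d/2$ and the turn rate is bounded. Let $s$ be $r_d$ minus the minimum turning radius. For a stationary target in still air, the least ultimate range error that a deterministic controller can guarantee is $\varepsilon$ if $s\ge\varepsilon$, is $\varepsilon(2\varepsilon+\sqrt3s)/(\sqrt3\varepsilon+2s)$ if $0<s<\varepsilon$, and is $2\varepsilon/\sqrt3-s$ if $s\le0$. An optimal controller is built in two steps. The first step constructs a convex orbit that serves a whole set of possible target locations. The second step obtains that set from one lap of range measurements and the integrated turn commands. The optimal bound holds after a finite time from every initial state. For an unknown steady wind slower than the UAV, we also find the exact turn rate needed to keep the ultimate error at $\varepsilon$.
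\end{abstract}

\section{Introduction}

Circling a target at a prescribed distance is a basic surveillance task for a UAV. When GPS is denied, the range to the target may be the only available measurement. Every range sensor makes errors and every aircraft has a largest turn rate. A designer therefore needs to know what accuracy a given sensor and airframe permit.

Shames \textit{et al.}~\cite{Shames} treated circumnavigation from range data for an agent that knows its own position. Refs.~\cite{Matveev,CMCK,Milutinovic} replaced position by range rate. Cao~\cite{Cao} removed range rate as well. His main theorem states that a controller with a sliding-mode estimator gives $r(t)\to r_d$ from every initial state. It assumes exact range, still air and no prescribed input limit, and~\cite{Cao} leaves noise, wind and saturation for future work. Since then, Wang \textit{et al.}~\cite{WMY,WMH} have obtained global convergence by smooth bounded output feedback, and convergence to a neighborhood of the orbit for slow targets. Singh and Jain~\cite{Singh} added range constraints. Dong \textit{et al.}~\cite{Dong} proved exponential convergence for a stationary target, and an error bound for a moving target when the initial range is large. For stochastic noise, Hashemi \textit{et al.}~\cite{Hashemi} proved recurrence to a neighborhood of the orbit. These results analyze particular controllers. To our knowledge, the best accuracy over all controllers has not been determined under range noise.

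This paper determines it for deterministic controllers and for noise bounded by any $\varepsilon\le r_d/2$. Let $V$ be the airspeed and $\bar\omega$ the turn rate limit. In still air, Theorem~\ref{th:main} gives the optimal ultimate error in closed form for every $\bar\omega>0$. One controller attains it in finite time from every initial state, and this controller also tolerates small time-varying winds (Theorem~\ref{th:upper}). In an unknown steady wind of speed at most $\bar w<V$, Theorem~\ref{th:wind} shows that the ultimate error can be kept equal to the sensor error $\varepsilon$ if and only if
\begin{equation}\label{eq:threshold}
\bar\omega\ge\frac{(V+\bar w)^2}{V(r_d-\varepsilon)}.
\end{equation}
The case $\varepsilon=\bar w=0$ gives the conclusion of~\cite{Cao} at the least possible turn rate. For $\varepsilon=0$, inequality~\eqref{eq:threshold} is known as the condition for staying on the circle~\cite{Matveev},~\cite[Lemma~1]{Dong}. Those two papers also allow fast accelerating targets, which we do not treat.

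The design has two steps. We first assume that the target lies in a known set of diameter $2\varepsilon$ and construct an orbit for that set. We then compute such a set from one lap of measurements and update the orbit repeatedly. The controller measures only range, but it integrates its own turn commands, and it needs more computation than the feedback laws above. Several ingredients are borrowed. The estimator is of set-membership type~\cite{Schweppe}. Steering the center of a turning circle is the virtual point idea of~\cite{WMY,Singh}. Lemma~\ref{lem:orbit} is a weighted form of Jung's theorem and follows its classical proof by Helly's theorem~\cite{DGK}. Lemma~\ref{lem:roll} is a relative of the Pestov--Ionin theorem~\cite{PI} and of Blaschke's rolling theorem~\cite{Schneider}.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:orbit} and~\ref{sec:controller} carry out the two design steps, and Section~\ref{sec:lower} proves optimality. Section~\ref{sec:wind} treats steady wind. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

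\section{Problem Statement}\label{sec:problem}

We identify the plane with $\mathbb C$, write $a\cdot b$ for the Euclidean inner product, and write $D(a,R)$ for the closed disc with center $a$ and radius $R$. The target is at an unknown point $T$. The position $p$ and heading $\psi$ of the UAV satisfy
\begin{equation}\label{eq:dyn}
\dot p=Ve^{i\psi}+w,\qquad \dot\psi=\omega,\qquad |\omega|\le\bar\omega,
\end{equation}
where $w$ is the wind velocity relative to the target. The model of~\cite{Cao} has $w=0$. The range is $r=|p-T|$. The UAV receives a reading $m(t)$, about which we assume only that
\begin{equation}\label{eq:noise}
|m(t)-r(t)|\le\varepsilon\quad\text{for all }t\ge0.
\end{equation}
Throughout the paper, $0\le\varepsilon\le r_d/2$.

\begin{definition}
A \textit{controller} assigns to each signal $m$ a measurable input $\omega$ with $|\omega|\le\bar\omega$, such that $\omega$ on $[0,t)$ depends only on $m$ on $[0,t)$. It may depend on $V,\bar\omega,r_d,\varepsilon$ and a bound on the wind speed. A \textit{run} is a solution of~\eqref{eq:dyn} and~\eqref{eq:noise} on $[0,\infty)$ under the controller. We require that a run exist for every initial state, target and admissible wind.
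\end{definition}

\begin{definition}
For $0\le\bar w<V$, the \textit{optimal ultimate error} is
\[
e^\star(\bar w)=\inf_{\text{controllers}}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}|r(t)-r_d|.
\]
The supremum covers all initial states, all targets, all readings satisfying~\eqref{eq:noise}, and all constant winds with $|w|\le\bar w$.
\end{definition}

Let $\rho=V/\bar\omega$ be the minimum turning radius, and put $s=r_d-\rho$ and $\ell=\max\{r_d,\rho\}$. For $x\ge0$ define
\begin{equation}\label{eq:E}
E(x)=\begin{cases}
x,& s\ge x,\\[1mm]
x\,\dfrac{2x+\sqrt3\,s}{\sqrt3\,x+2s},&0<s<x,\\[3mm]
2x/\sqrt3-s,& s\le0.
\end{cases}
\end{equation}
Our main objective is to prove $e^\star(0)=E(\varepsilon)$.

The fraction in~\eqref{eq:E} increases from $1$ to $2/\sqrt3$ as $x$ increases from $s$ to $\infty$. Thus $E$ is continuous and nondecreasing, and
\begin{equation}\label{eq:Ebound}
x\le E(x)\le 2x/\sqrt3+\max\{0,-s\}.
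\end{equation}
When $0<s<x$, we also have
\begin{equation}\label{eq:identity}
\big(\sqrt3x+s-E(x)\big)^2+x^2=\big(E(x)+s\big)^2,\qquad E(x)+s\le2x.
\end{equation}
After expansion the identity is linear in $E(x)$, with solution~\eqref{eq:E}. The inequality follows from
\[
2x-s-E(x)=\frac{(x-s)\big((2\sqrt3-2)x+2s\big)}{\sqrt3x+2s}.
\]

\section{An Orbit Based on a Set of Possible Target Locations}\label{sec:orbit}

In this section the air is still and the target lies in a known set. For a nonempty compact set $K$, let $h_K(\nu)=\max_{c\in K}c\cdot\nu$ be its support function. We use the basic properties of support functions freely~\cite{Schneider}. The letter $\nu$ always denotes a unit vector.

\begin{definition}
An \textit{orbit} is a set $O=K+D(0,\rho)$ with $K$ nonempty, compact and convex. Its \textit{deviation} from a point $T$ is
\[
\dev(O,T)=\max_\nu|h_O(\nu)-T\cdot\nu-r_d|=\max_\nu|h_K(\nu)-T\cdot\nu-s|.
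\]
\end{definition}

The outer normal at $p\in\partial O$ is $(p-\pi_K(p))/\rho$, where $\pi_K$ is the nearest-point projection. This normal is $1/\rho$-Lipschitz in $p$. Hence the UAV can fly counterclockwise along $\partial O$ with $0\le\omega\le\bar\omega$, and we then say that it is \textit{on} $O$. The deviation is $1$-Lipschitz in $T$, and
\begin{equation}\label{eq:dev}
\big||p-T|-r_d\big|\le\dev(O,T)\quad\text{for all }p\in\partial O.
\end{equation}
Indeed, $O\subset D(T,r_d+\dev(O,T))$, while $|p-T|\ge h_O(\nu)-T\cdot\nu$ for the normal $\nu$ at $p$.

We use two classical results. Helly's theorem~\cite{DGK} says that a family of compact convex sets in the plane has a common point if every three of them do. Kirszbraun's theorem~\cite{Kirszbraun} says that a $1$-Lipschitz map from a subset of the plane into the plane has a $1$-Lipschitz extension to the whole plane.

\begin{lemma}\label{lem:orbit}
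Let $S$ be a nonempty set of diameter at most $2x$. Then $K=\bigcap_{T'\in S}D(T',E(x)+s)$ is nonempty. For every $T\in S$, the orbit $O=K+D(0,\rho)$ satisfies
\[
\dev(O,T)\le E(x),\qquad h_O(\nu)-T\cdot\nu\ge r_d-2x/\sqrt3\quad\text{for all }\nu.
\]
\end{lemma}
\begin{IEEEproof}
Write $E=E(x)$ and fix $T\in S$. Since $K\subset D(T,E+s)$, the deviation bound follows once we show that $K$ is nonempty and
\begin{equation}\label{eq:inner}
h_K(\nu)-T\cdot\nu\ge s-E\quad\text{for all }\nu.
\end{equation}
If $s\ge x$, then $E=x$ and $K\supset D(T,s-x)$, which gives~\eqref{eq:inner}.

Let $s<x$, and take an equilateral triangle $a_0a_1a_2$ with side $2x$. There is a point $c^\star$ such that
\begin{equation}\label{eq:cstar}
|c^\star-a_0|\le E-s,\qquad |c^\star-a_j|\le E+s\quad(j=0,1,2).
\end{equation}
For $s\le0$, take the centroid. For $0<s<x$, take the point at distance $E-s$ from $a_0$ on the altitude from $a_0$, and use~\eqref{eq:identity}.

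Any map $f$ from $\{a_0,a_1,a_2\}$ into $S$ is $1$-Lipschitz, so Kirszbraun's theorem extends it to $c^\star$. By~\eqref{eq:cstar}, the point $f(c^\star)$ lies in $D(f(a_0),E-s)$ and in all three discs $D(f(a_j),E+s)$. Therefore every three members of the family
\[
\{D(T,E-s)\}\cup\{D(T',E+s):T'\in S\}
\]
have a common point. Helly's theorem gives $c\in K$ with $|c-T|\le E-s$, and~\eqref{eq:inner} follows.

For $s\ge0$, the last claim of the lemma follows from~\eqref{eq:inner} and~\eqref{eq:Ebound}. For $s<0$, it holds because $K\subset D(T,2x/\sqrt3)$ and $\rho>r_d$.
\end{IEEEproof}

New readings will lead to new orbits. The next lemma shows that changing orbits costs no accuracy, wherever the target is. Two orbits \textit{touch} if they have a common boundary point with the same outer normal. At such a point the UAV can pass from one to the other.

\begin{lemma}\label{lem:transfer}
For any orbits $O$ and $O'$ there is an orbit $O''\subset\conv(O\cup O')$ that touches both and satisfies
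\[
\dev(O'',T)\le\max\{\dev(O,T),\dev(O',T)\}\quad\text{for every }T.
\]
\end{lemma}
\begin{IEEEproof}
If $A\subset B$ are compact convex sets and $h_A(\nu)=h_B(\nu)$, then their orbits touch at $a+\rho\nu$, where $a\in A$ maximizes $a\cdot\nu$. Let $K$ and $K'$ generate $O$ and $O'$. We choose a set $H$ according to two cases.
\begin{itemize}
\item[(i)] If $h_K(\nu)=h_{K'}(\nu)$ for some $\nu$, let $H=\conv(K\cup K')$. It contains both sets and has the same support value in direction $\nu$.
\item[(ii)] Otherwise $h_K-h_{K'}$ has constant sign, and by symmetry we may assume $K\subset K'$. Fix $\nu$, choose $c'\in K'$ with $c'\cdot\nu=h_{K'}(\nu)$, and let $H=\conv(K\cup\{c'\})$. Then $K\subset H\subset K'$, $h_H(\nu)=h_{K'}(\nu)$ and $h_H(-\nu)=h_K(-\nu)$.
\end{itemize}
In both cases $O''=H+D(0,\rho)$ touches $O$ and $O'$. Moreover $\min\{h_K,h_{K'}\}\le h_H\le\max\{h_K,h_{K'}\}$, which gives the other claims.
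\end{IEEEproof}

\section{A Controller Based on Noisy Range Measurement}\label{sec:controller}

We now obtain the set $S$ from the readings. To show that position drift does not accumulate, this section allows any measurable wind with $|w(t)|\le\mu$. Still air is the case $\mu=0$.

Choose coordinates with $p(0)=0$ and $\psi(0)=0$. From its own commands, the controller computes $\psi$ and $q(t)=\int_0^tVe^{i\psi}\,d\tau$. Then
\[
r(t)=|q(t)-T(t)|,\qquad T(t):=T-\int_0^tw\,d\tau.
\]
Thus $q$ is a known point that obeys the still-air dynamics, and the apparent target $T(t)$ moves with speed at most $\mu$. All orbits in this section are flown by $q$.

Initially the UAV is on $O_{-1}=D(i\rho,\rho)$. Put $O_0=D(0,m(0)+\varepsilon+\rho)$. Stage $n=0,1,2,\dots$ of the controller has three parts.
\begin{enumerate}
\item \textit{Transfer.} Pass from $O_{n-1}$ to $O_n$ through the orbit of Lemma~\ref{lem:transfer}. This takes at most one lap on $O_{n-1}$ and one lap on the intermediate orbit.
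\item \textit{Survey.} Fly one full lap on $O_n$. Let $\delta_n$ be $\mu$ times the duration of the stage, put $\varepsilon_n=\varepsilon+\delta_n$, and form
\[
S_n=\big\{T'\in O_n:\ \big||q(t)-T'|-m(t)\big|\le\varepsilon_n\text{ throughout this lap}\big\}.
\]
\item \textit{Update.} Set
\begin{equation}\label{eq:update}
O_{n+1}=\Big(\bigcap_{T'\in S_n}D(T',b_n)\Big)+D(0,\rho),\qquad
b_n=\begin{cases}E(\varepsilon_n)+s,&\delta_n\le r_d/8,\\ 2\varepsilon_n+\delta_n,&\text{otherwise}.\end{cases}
\end{equation}
\end{enumerate}
If $m(0)<-\varepsilon$ or some $S_n$ is empty, the controller sets $\omega=0$ from then on. Neither happens in a run, by~\eqref{eq:noise} and the next lemma. Each stage covers a length of at least $2\pi\rho$, so the stages exhaust $[0,\infty)$. Let $T_n$ be the value of $T(t)$ at the start of stage $n$.

\begin{lemma}\label{lem:stage}
In every run and for every $n\ge0$, the set $S_n$ has diameter at most $2\varepsilon_n$ and contains $T_n$. The set $O_{n+1}$ is an orbit contained in $D(T_n,2\ell+3\delta_n)$.
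\end{lemma}
\begin{IEEEproof}
Let $T',T''\in S_n$ be distinct. The ray from $T'$ through $T''$ meets $\partial O_n$ at a point $q$ at or beyond $T''$. The survey lap visits this point. Hence $|T'-T''|=|q-T'|-|q-T''|\le2\varepsilon_n$.

We prove $T_n\in O_n$ by induction. It holds for $n=0$ by~\eqref{eq:noise}. Assume it for $n$. During stage $n$ we have $|T(t)-T_n|\le\delta_n$, so $T_n\in S_n$. If $\delta_n\le r_d/8$, then $\varepsilon_n\le5r_d/8$ and $r_d-2\varepsilon_n/\sqrt3>r_d/4$. Lemma~\ref{lem:orbit} then shows that $O_{n+1}$ is an orbit containing $D(T_n,\delta_n)$. If $\delta_n>r_d/8$, the intersection in~\eqref{eq:update} already contains this disc. In both cases $T_{n+1}\in O_{n+1}$.

Finally, $O_{n+1}\subset D(T_n,\rho+b_n)$, and $\rho+b_n\le\ell+2\varepsilon_n+\delta_n\le2\ell+3\delta_n$ by~\eqref{eq:Ebound}.
\end{IEEEproof}

We can now state the guarantee of the controller.

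\begin{theorem}\label{th:upper}
Consider~\eqref{eq:dyn} and~\eqref{eq:noise} with $\varepsilon\le r_d/2$ under the controller above, from any initial state.
\begin{itemize}
\item[(i)] If $\mu=0$, then $|r(t)-r_d|\le E(\varepsilon)$ for all $t\ge12\pi(r(0)+2\ell)/V$.
\item[(ii)] If $0<\mu\le Vr_d/(400\ell)$ and $\delta=50\ell\mu/V$, then $|r(t)-r_d|\le E(\varepsilon+\delta)+3\delta$ for all sufficiently large $t$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
A convex subset of a disc of radius $R$ has perimeter at most $2\pi R$. So if $O_{n-1}$ and $O_n$ lie in such a disc, stage $n$ lasts at most $6\pi R/V$.

(i) Here $\delta_n=0$ and $T_n=T$. The orbits $O_{-1},O_0,O_1$ lie in $D(0,r(0)+2\ell)$, so stages $0$ and $1$ end by the stated time. Lemmas~\ref{lem:orbit} and~\ref{lem:stage} give $\dev(O_n,T)\le E(\varepsilon)$ for all $n\ge1$. Lemma~\ref{lem:transfer} and~\eqref{eq:dev} give the claim in every later stage.

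(ii) For $n\ge1$, Lemma~\ref{lem:stage} places $O_n$ and $O_{n+1}$ in the disc with center $T_n$ and radius $R_n=2\ell+4\max\{\delta_{n-1},\delta_n\}$. Hence
\begin{equation}\label{eq:rec}
\delta_{n+1}\le\frac{6\pi\mu}{V}\big(2\ell+4\max\{\delta_{n-1},\delta_n\}\big).
\end{equation}
Since $24\pi\mu/V<1/5$, the sequence $\delta_n$ is bounded and $\limsup\delta_n\le15\pi\ell\mu/V<\delta\le r_d/8$. For large $n$, Lemma~\ref{lem:orbit} therefore bounds both $\dev(O_n,T_{n-1})$ and $\dev(O_{n+1},T_n)$ by $E(\varepsilon+\delta)$. During stage $n+1$, the point $T(t)$ is within $3\delta$ of $T_{n-1}$ and of $T_n$. Lemma~\ref{lem:transfer} and~\eqref{eq:dev} finish the proof.
\end{IEEEproof}

\begin{myremark}
The readings are never differentiated. A reading that is sampled and held with period $\tau$ satisfies~\eqref{eq:noise} with $\varepsilon$ increased by $(V+\mu)\tau$. Sampling is therefore covered as long as the increased bound is at most $r_d/2$.
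\end{myremark}

\section{Optimality of the Controller}\label{sec:lower}

We next show that no controller does better in still air. The UAV may fly any path, including paths that cross themselves or never close. The proof has three phases. Lemma~\ref{lem:hide} shows that one path must serve many targets at once. Lemma~\ref{lem:roll} shows that the closed convex hull of this path is an orbit. Lemma~\ref{lem:wind} shows that an accurate path must go around the target. A \textit{complete path} is a solution of~\eqref{eq:dyn} defined for all $t\in\mathbb R$.

\begin{lemma}\label{lem:hide}
Suppose $e=e^\star(\bar w)<\infty$. Let $w$ be a constant wind with $|w|\le\bar w$, and let $S$ be a nonempty compact set of diameter at most $2\varepsilon$. Then some complete path satisfies
\begin{equation}\label{eq:serve}
\big||p(t)-T|-r_d\big|\le e\quad\text{for all }t\in\mathbb R\text{ and }T\in S.
\end{equation}
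\end{lemma}
\begin{IEEEproof}
For $k\ge2$, take a controller whose worst-case ultimate error is at most $e+1/k$, and put $S_k=(1-1/k)S$. We first find one trajectory that is a run for every target in $S_k$. If $\varepsilon=0$, then $S_k$ is a point and any run will do. Otherwise define
\[
f(p)=\tfrac12\Big(\max_{T\in S_k}|p-T|+\min_{T\in S_k}|p-T|\Big).
\]
This function is $1$-Lipschitz, and it differs from $|p-T|$ by at most $(1-1/k)\varepsilon$ for each $T\in S_k$. Let $\tau=\varepsilon/(2Vk)$, fix an initial state, and supply the readings $m(t)=f(p(j\tau))$ for $j\tau\le t<(j+1)\tau$. This defines the readings and the trajectory recursively. The speed is below $2V$, so~\eqref{eq:noise} holds for every $T\in S_k$.

Apply the guarantee of the controller to a finite $1/k$-net of $S_k$. We obtain a time $t_k$ after which $||p(t)-T|-r_d|\le e+3/k$ for all $T\in S_k$. Move the origin of time to $t_k+k$, and reduce the heading at that time modulo $2\pi$. By the Arzel\`a--Ascoli theorem, a subsequence of these trajectories converges locally uniformly on $\mathbb R$. The limit heading is $\bar\omega$-Lipschitz, so the limit is a complete path. It satisfies~\eqref{eq:serve}.
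\end{IEEEproof}

\begin{lemma}\label{lem:roll}
The closed convex hull of a bounded complete path in still air is an orbit.
\end{lemma}
\begin{IEEEproof}
Let $h$ be the support function of the hull, and fix a unit vector $\nu_0$. Take a limit of time shifts of the path along times at which $p\cdot\nu_0$ tends to $h(\nu_0)$. This gives a curve $\gamma$ in the hull, parametrized by arc length $\sigma\in\mathbb R$, with curvature at most $1/\rho$ and $\gamma(0)\cdot\nu_0=h(\nu_0)$. In particular $\gamma'(0)\perp\nu_0$.

Let $\nu$ make an angle $\alpha\in[0,\pi/2]$ with $\nu_0$. After reversing $\gamma$ if necessary, $\gamma'(0)$ makes the angle $\pi/2-\alpha$ with $\nu$. Thus $\gamma'(\sigma)\cdot\nu\ge\sin(\alpha-\sigma/\rho)$ for $0\le\sigma\le\rho\alpha$. Integration yields
\[
h(\nu)\ge\gamma(0)\cdot\nu+\rho(1-\cos\alpha)=(\gamma(0)-\rho\nu_0)\cdot\nu+\rho,
\]
with equality at $\nu=\nu_0$.

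Let $G$ be the positively homogeneous extension of $h-\rho$ from the unit circle to the plane. We have shown that near each nonzero point, $G$ is bounded below by a linear function that agrees with it at that point. It follows that $G$ is convex on every segment avoiding $0$. Otherwise $G$ minus some chord would have a positive maximum, and at the first maximizer the linear lower bound would force that difference to be locally constant, which is impossible. By continuity, $G$ is convex on the whole plane. Hence $G=h_K$ for a nonempty compact convex set $K$, and the hull is $K+D(0,\rho)$.
\end{IEEEproof}

\begin{lemma}\label{lem:wind}
Suppose a complete path in still air satisfies $||p(t)-T|-r_d|\le e$ for all $t$, where $e<\min\{\rho,r_d\}$. Then the path meets every ray from $T$.
\end{lemma}
\begin{IEEEproof}
Let $r=|p-T|$ and $M=\operatorname{Im}\big(\overline{(p-T)}\,e^{i\psi}\big)$. From~\eqref{eq:dyn},
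\[
M^2=r^2\big(1-\dot r^2/V^2\big),\qquad |\dot M|=|\omega r\dot r|/V\le|r\dot r|/\rho.
\]
We claim that $|M(t)|\ge(r_d-e)(1-e/\rho)$ for all $t$. This is clear if $\dot r(t)=0$. Otherwise consider the maximal interval around $t$ on which $\dot r\ne0$. There $r$ is monotone, with end limits $r_-<r_+$. At each end, finite or infinite, $\dot r$ tends to zero along a sequence, so $|M|$ tends to $r_-$ or $r_+$ along that sequence. Integrating the bound on $\dot M$ gives
\[
r_+-|M(t)|\le\frac{r_+^2-r(t)^2}{2\rho},\qquad r_--|M(t)|\le\frac{r(t)^2-r_-^2}{2\rho}.
\]
Adding these inequalities, we obtain
\[
2|M(t)|\ge(r_++r_-)\Big(1-\frac{r_+-r_-}{2\rho}\Big)\ge2(r_d-e)(1-e/\rho),
\]
as claimed. The polar angle of $p-T$ has derivative $VM/r^2$, which is continuous and bounded away from zero. The angle therefore takes every value.
\end{IEEEproof}

We apply these lemmas to the Reuleaux triangle
\[
S^\star=\bigcap_{j=0}^2D(a_j,2\varepsilon),\qquad a_0=i\sqrt3\,\varepsilon,\quad a_1=\varepsilon,\quad a_2=-\varepsilon.
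\]
It contains the three vertices, and its width is $2\varepsilon$ in every direction. So a point at distance $d>0$ from $S^\star$ is at distance at least $d+2\varepsilon$ from some point of $S^\star$. Consequently, if~\eqref{eq:serve} holds for $S^\star$ with $e<r_d$, then
\begin{equation}\label{eq:strip}
r_d-e\le\operatorname{dist}(p(t),S^\star)\le r_d+e-2\varepsilon\quad\text{for all }t.
\end{equation}
In particular, $e^\star(\bar w)\ge\varepsilon$ for every $\bar w$. The main result follows.

\begin{theorem}\label{th:main}
Consider~\eqref{eq:dyn} and~\eqref{eq:noise} in still air, with any $V,\bar\omega,r_d>0$ and $0\le\varepsilon\le r_d/2$. Then
\[
e^\star(0)=E(\varepsilon).
\]
The controller of Section~\ref{sec:controller} with $\mu=0$ achieves this bound after a finite time from every initial state.
\end{theorem}
\begin{IEEEproof}
Put $e=e^\star(0)$ and $E=E(\varepsilon)$. Theorem~\ref{th:upper} gives $e\le E$ and the last claim. We know that $e\ge\varepsilon$, which settles the case $s\ge\varepsilon$.

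Take the path of Lemma~\ref{lem:hide} for $S^\star$. By Lemma~\ref{lem:roll}, its closed convex hull is $K+D(0,\rho)$ with $K$ nonempty. The hull lies in each disc $D(a_j,r_d+e)$, so
\begin{equation}\label{eq:K}
|c-a_j|\le e+s\quad\text{for all }c\in K\text{ and }j=0,1,2.
\end{equation}
Every point is at distance at least $2\varepsilon/\sqrt3$ from some vertex. Hence $e\ge2\varepsilon/\sqrt3-s$, which settles the case $s\le0$.

Let $0<s<\varepsilon$, and suppose $e<E$. By~\eqref{eq:identity}, $e<2\varepsilon-s\le\rho<r_d$. Lemma~\ref{lem:wind} shows that the path meets the ray from $a_0$ in direction $i$, and it does so at distance at least $r_d-e$ from $a_0$. Thus some $c\in K$ satisfies
\[
\operatorname{Im}c\ge\sqrt3\varepsilon+r_d-e-\rho>\sqrt3\varepsilon+s-E>0.
\]
By~\eqref{eq:K} for $j=1,2$ and by~\eqref{eq:identity},
\[
(e+s)^2\ge(\operatorname{Im}c)^2+\varepsilon^2>(\sqrt3\varepsilon+s-E)^2+\varepsilon^2=(E+s)^2.
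\]
This contradicts $e<E$.
\end{IEEEproof}

\begin{myremark}
For $\varepsilon=0$, the theorem says that $r(t)\to r_d$ can be guaranteed exactly when $\bar\omega\ge V/r_d$, and that $r(t)=r_d$ can then be reached in finite time. The mirror image of the controller gives the clockwise motion of~\cite{Cao}. For comparison, the input bound proved in~\cite{Cao} for its range-rate law is $2kV$ with gain $k>1/r_d$.
\end{myremark}

\begin{myremark}\label{rem:circle}
When $\varepsilon>0$ and $s>0$, circles are not optimal. Suppose every run of a controller settles on a circle around the target. The trajectory constructed in Lemma~\ref{lem:hide} then settles on one circle for all targets in $(1-1/k)S^\star$. Its ultimate error for each target is at least the distance from that target to the center. Letting $k\to\infty$ shows that the worst-case error is at least $2\varepsilon/\sqrt3>E(\varepsilon)$.
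\end{myremark}

\section{A Revised Controller for Unknown Steady Wind}\label{sec:wind}

Theorem~\ref{th:upper} requires the wind to be small. A steady wind of any speed below $V$ can be estimated, after which only the estimation error acts as a drift. We first compute the turn rate needed to follow a curve in wind.

\begin{lemma}\label{lem:curv}
Let $w$ be constant with $|w|<V$. System~\eqref{eq:dyn} follows a curve of curvature $\kappa$ with the turn rate $\omega=g\kappa$, where $g>0$ is a continuous function of the direction of motion. The maximum of $g$ is $(V+|w|)^2/V$, and it is attained downwind.
\end{lemma}
\begin{IEEEproof}
Write $Ve^{i\psi}+w=Ue^{i\chi}$ with $U>0$. The law of cosines gives
\[
\frac{d\chi}{d\psi}=\frac{V\cos(\chi-\psi)}{U}=\frac{U^2+V^2-|w|^2}{2U^2}>0.
\]
Thus the heading is a smooth function of the course $\chi$. Since $\kappa=\dot\chi/U$, we have $g=2U^3/(U^2+V^2-|w|^2)$. This increases with $U$, and the largest value $U=V+|w|$ occurs downwind.
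\end{IEEEproof}

In the rest of this section, we redefine $\rho=(V+\bar w)^2/(V\bar\omega)$. The quantities $s$, $\ell$ and $E$, and the notion of an orbit, refer to this value of $\rho$. Sections~\ref{sec:orbit} and~\ref{sec:controller} used the value of $\rho$ only to ensure that orbits can be flown.

\begin{theorem}\label{th:wind}
Consider~\eqref{eq:dyn} and~\eqref{eq:noise} with $0\le\varepsilon\le r_d/2$ and an unknown constant wind satisfying $|w|\le\bar w<V$. One controller gives $\limsup_{t\to\infty}|r(t)-r_d|\le E(\varepsilon)$ for every such wind and every initial state. Moreover, $e^\star(\bar w)=\varepsilon$ if~\eqref{eq:threshold} holds, and $e^\star(\bar w)>\varepsilon$ otherwise.
\end{theorem}
\begin{IEEEproof}
Step 1: a first wind estimate. Define $q$ as in Section~\ref{sec:controller}, so that $p(t)=q(t)+wt$. Fly straight until time $3L$, except for left quarter turns at rate $\bar\omega$ that start at times $L$ and $2L$. Then
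\[
\frac{m(jL)}{jL}=|v_j+w|+O(1/L),\qquad v_1=V,\quad v_2=\frac{(1+i)V}{2},\quad v_3=\frac{iV}{3},
\]
with an error constant that is known once $m(0)$ has been read. The $v_j$ are not collinear. Hence $w\mapsto(|v_j+w|)_{j=1}^3$ is injective on the compact disc $D(0,\bar w)$, and its inverse is uniformly continuous. By choosing $L$ large, the controller obtains $\hat w_0\in D(0,\bar w)$ with
\[
|\hat w_0-w|\le\mu_0:=\frac{(V-\bar w)r_d}{800\ell}.
\]

Step 2: the revised stages. Start the controller of Section~\ref{sec:controller} at time $3L$, with $q$ replaced by a computed point $\hat q$. During stage $n$ this point has velocity $Ve^{i\psi}+\hat w_n$, where $|\hat w_n|\le\bar w$ and $|\hat w_n-w|\le\mu_n$. By Lemma~\ref{lem:curv}, it can fly any orbit with $|\omega|\le\bar\omega$, at speed at least $V-\bar w$. The apparent target $T+\hat q-p$ moves with speed at most $\mu_n$. We let $\delta_n$ be $\mu_n$ times the duration of stage $n$, so Lemma~\ref{lem:stage} still holds.

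At the time $t$ when stage $n$ ends, the inequality $|p(t)|\le r(0)+r(t)$ gives
\begin{equation}\label{eq:west}
\Big|w+\frac{q(t)}{t}\Big|\le\frac{m(0)+m(t)+2\varepsilon}{t}.
\end{equation}
If the right side is less than $\mu_n$, take it as $\mu_{n+1}$ and let $\hat w_{n+1}$ be the projection of $-q(t)/t$ onto $D(0,\bar w)$. Otherwise keep the old values. The update turns the velocity of $\hat q$ through an acute angle $\alpha_n$ with $\sin|\alpha_n|\le2\mu_n/(V-\bar w)$. In particular $|\alpha_n|\le1/2$. The next transfer therefore starts from the orbit obtained by rotating $O_n$ through $\alpha_n$ about $\hat q(t)$. This moves each point of $O_n$ by at most $|\alpha_n|\operatorname{diam}O_n$.

Step 3: convergence. The rotation at most doubles the radius $R_n$ in the proof of Theorem~\ref{th:upper}. Hence~\eqref{eq:rec} holds with $\mu/V$ replaced by $2\mu_0/(V-\bar w)=r_d/(400\ell)$. It follows that the $\delta_n$, the stage durations and $r(t)$ are bounded. Now~\eqref{eq:west} gives $\mu_n\to0$, so $\delta_n\to0$ and $\alpha_n\to0$. By Lemmas~\ref{lem:orbit} and~\ref{lem:transfer}, for large $n$ the range error in stage $n+1$ is at most
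\[
E\big(\varepsilon+\max\{\delta_{n-1},\delta_n\}\big)+\delta_{n-1}+\delta_n+\delta_{n+1}+|\alpha_n|\operatorname{diam}O_n.
\]
This tends to $E(\varepsilon)$. Condition~\eqref{eq:threshold} says that $s\ge\varepsilon$. Then $E(\varepsilon)=\varepsilon$, and so $e^\star(\bar w)=\varepsilon$.

Step 4: necessity. Suppose $e^\star(\bar w)=\varepsilon$, and apply Lemma~\ref{lem:hide} to $S^\star$ with $w=i\bar w$. By~\eqref{eq:strip}, the path lies on the boundary of $S^\star+D(0,r_d-\varepsilon)$. Its velocity is continuous and its speed is at least $V-\bar w$, so it runs around this whole curve in one direction. At the points $r_d$ and $-r_d$ its velocities are vertical and point in opposite directions. One of these points is therefore passed downwind. Each of them belongs to a closed arc of the curve with radius $r_d-\varepsilon$, centered at $a_1$ or $a_2$. Approaching the downwind point along its arc and using Lemma~\ref{lem:curv} gives~\eqref{eq:threshold}.
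\end{IEEEproof}

\section{Numerical Examples}\label{sec:examples}

The following values come from the formulas above; no simulation is involved. Take $V=1$ and $r_d=10$ as in~\cite{Cao}, and let $\varepsilon=1$. In still air, Theorem~\ref{th:main} gives
\[
\begin{array}{c|cccc}
V/\bar\omega&\le9&9.5&10&11\\ \hline
e^\star(0)&1&1.049&1.155&2.155
\end{array}
\]
Suppose $V/\bar\omega=9.5$ and the possible targets are the vertices of an equilateral triangle with side $2$. The orbit of Lemma~\ref{lem:orbit} then alternates three arcs of radius $9.5$ with three arcs of radius $11.049$. The range to each vertex stays between $8.951$ and $11.049$. By Remark~\ref{rem:circle}, a controller that always settles on a circle around the target cannot guarantee an error below $2/\sqrt3\approx1.155$.

In an unknown steady wind of up to half the airspeed, Theorem~\ref{th:wind} shows that the ultimate error $1$ is attainable exactly when $\bar\omega\ge0.25$. With exact readings, $r(t)\to10$ is attainable exactly when $\bar\omega\ge0.225$.

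\section{Conclusion and Future Work}\label{sec:conclusion}

For range noise up to half the desired radius, we found the exact worst-case accuracy of deterministic range-only circumnavigation in still air under every turn rate limit. We also gave a controller that attains it in finite time. In an unknown steady wind, we found the exact turn rate at which the ultimate error can be kept equal to the sensor error.

The optimal error in wind below the threshold~\eqref{eq:threshold} remains open, since Theorem~\ref{th:wind} only bounds it. Errors in executing the turn commands are not modeled here. It would also be useful to know whether a low-dimensional feedback law can attain $E(\varepsilon)$ without computing sets.

\end{document}
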